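# THE CRITICAL WINDOW $k^{1/(2n-1)}$ OF FEJÉR METHODS FOR UNNORMALIZED COUNTABLE LINEAR SYSTEMS WITH A SOLID SOLUTION SET

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the Fejér process in $\mathbf R^n$, $n\ge2$, which at step $k$ relaxes the most violated of the first $m_k$ inequalities of a countable system. Let $m_k\uparrow\infty$, and let the relaxation parameters $\lambda_k\in(0,2]$ have a positive limit. We prove that the process solves every linear system whose solution set has an interior point, however the inequalities are scaled, if and only if $\lambda_k\to2$ and $k/m_k^{2n-1}$ is unbounded. The same criterion holds for convex polynomial inequalities of bounded degree. It rests on a sharp bound for finite systems: for fixed $n$ and a fixed, sufficiently large condition ratio, the reflection method for $m$ linear inequalities in arbitrary order takes $\Theta(m^{2n-1})$ steps in the worst case.

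**Keywords:** Convex inequalities, Fejér processes, relaxation method, lower bounds.

## 1. INTRODUCTION

The relaxation method goes back to Agmon [1] and to Motzkin and Schoenberg [11], and it is a basic example in Eremin's theory of Fejér maps [6]. Let

$$f_j(x)\le0,\qquad j=1,2,\dots \tag{1.1}$$

be a system of convex inequalities in $\mathbf R^n$ with solution set $M\ne\varnothing$. A relaxation step has the form

$$x_{k+1}=x_k-\lambda_k\frac{f_{j_k}(x_k)}{\|h_k\|^2}h_k,\qquad f_{j_k}(x_k)>0,\quad h_k\in\partial f_{j_k}(x_k),\quad 0<\lambda_k\le2. \tag{1.2}$$

Fix a nondecreasing unbounded sequence of positive integers $m_k$, called *windows*. If $x_k$ satisfies the first $m_k$ inequalities, put $x_{k+1}=x_k$ (an *idle* step). Otherwise apply (1.2) with some $j_k\le m_k$. We call this a *window process*. It is *extreme* if $j_k$ always maximizes $f_j(x_k)$ over $j\le m_k$.

Patsko [12, Theorem 3.2] proved that the extreme process with $m_k=k$ and $\lambda_k\in[\delta,2-\delta]$, $\delta>0$, converges to a point of $M$ provided that

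$$\sup_j f_j(x)<+\infty\qquad\text{for all }x. \tag{1.3}$$

(In a tie he allows any subgradient of the maximum, while we use one of the maximal functions. Our counterexamples have no ties.) He also observed that a linear system can be rescaled to satisfy (1.3). Rescaling, however, changes which inequality is selected. Other methods for infinite systems [8, 10] also rely on normalization or on assumptions about the selection rule.

We determine when (1.3) can be dropped if $M$ is *solid*, that is, has an interior point. Let $n\ge2$ and let $\lambda_k$ have a positive limit. Then the extreme process solves all linear systems with solid $M$ exactly when

$$\lambda_k\to2\qquad\text{and}\qquad \sup_k\frac{k}{m_k^{2n-1}}=+\infty \tag{1.4}$$

(Theorem 5.3). For $m_k\sim k^\alpha$, the second condition means $\alpha<1/(2n-1)$. Under (1.4), any violated inequality of the window may be used, and the inequalities may be convex polynomials of bounded degree.

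The exponent comes from a question about $m$ linear inequalities. For solid $M$, the classical method terminates when $\lambda=2$ [11] and when $\lambda$ is close to 2 [7]. Reflections taken in arbitrary order are known as foldings. For solid cones their termination is proved in [2], and their number is estimated in [4]; see [5] for the related billiard problem. As far as we know, the published estimates either grow at least exponentially in $m$ or involve finer data than an inscribed ball, and they leave open the order in $m$ for fixed $n$.

Suppose that $M$ contains a ball of radius $r$ whose centre is within $\kappa r$ of $x_0$, and that $\lambda_k\ge2-1/(3\kappa)$. Theorems 3.1 and 4.1 show that the greatest possible number $N$ of steps satisfies

$$c_n\,m^{2n-1}\kappa^{2n-2}\le N\le C_n\,m^{2n-1}\kappa^{2n-2}(\ln2\kappa)^{n-1}.$$

The lower bound needs $\kappa\ge12n^{3/2}$ and $m\ge42n^2\ln\kappa$, and it is attained by the extreme rule. Note that $m$ hyperplanes cut the space into only $O(m^n)$ cells. The larger exponent arises because each dimension after the first contributes two factors $m$: one for the choice of a hyperplane, and one for the choice of a length scale.

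## 2. RUNS: MAIN CONCEPTS AND PROPERTIES

Throughout, $n\ge2$, and $B(z,r)$ denotes a closed ball.

**Definition 2.1.** A *run* of $N$ steps is a sequence $x_0,\dots,x_N$ generated by (1.2), with the violated inequalities chosen arbitrarily. It has *ratio* $\kappa\ge1$ if $B(z,r)\subset M$ and $\|x_0-z\|\le\kappa r$ for some $z$ and $r>0$.

Put

$$\sigma_k=\|x_{k+1}-x_k\|,\qquad b_k=\frac{h_k}{\|h_k\|},\qquad \psi_k(y)=\frac{\sigma_k}{\lambda_k}+(b_k,y-x_k).$$

Thus $x_{k+1}=x_k-\sigma_kb_k$, and $\|h_k\|\psi_k$ is the linearization of $f_{j_k}$ at $x_k$. In particular, $\psi_k\le0$ on $M$. Expanding the square gives, for every $y$,

$$\|x_{k+1}-y\|^2-\|x_k-y\|^2=2\sigma_k\psi_k(y)-(2/\lambda_k-1)\sigma_k^2. \tag{2.1}$$

For $k<l$, the *arc* $[k,l]$ has steps $k,\dots,l-1$, vertices $x_k,\dots,x_l$, and length $L(k,l)=L(l,k)=\sigma_k+\dots+\sigma_{l-1}$. Arcs are *disjoint* if they have no common step.

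The next lemma is the standard length estimate for Fejér sequences with a solid target (cf. [3, Proposition 5.10]).

**Lemma 2.1.** *A run of ratio $\kappa$ stays in $B(z,\kappa r)$ and has total length at most $\kappa^2r/2$. For $k<l$,*

$$L(k,l)\le\kappa\bigl(\|x_k-z\|-\|x_l-z\|\bigr)\le\kappa\|x_l-x_k\|. \tag{2.2}$$

**Proof:** Since $z+rb_k\in M$, we have $\psi_k(z)\le-r$. By (2.1), $\|x_k-z\|^2-\|x_{k+1}-z\|^2\ge2r\sigma_k$. This gives the first two assertions. Dividing by $\|x_k-z\|+\|x_{k+1}-z\|\le2\kappa r$ and summing gives (2.2). ∎

**Definition 2.2.** System (1.1) is *regular* if the $f_j$ are differentiable and there is a point $z$ with all $f_j(z)<0$ such that the maps $\nabla f_j/|f_j(z)|$ are uniformly bounded and uniformly equicontinuous on every ball.

For a regular system, $M$ contains a ball centred at $z$. Unlike (1.3), regularity is unaffected by multiplying the $f_j$ by positive numbers.

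**Example.** A system of convex polynomials of bounded degree with solid $M$ is regular, once any zero polynomials are replaced by $-1$. Indeed, let $B(z,r)\subset M$. For $\|y\|\le r$,

$$0\ge f_j(z+y)\ge2f_j(z)-f_j(z-y)\ge2f_j(z).$$

Hence $f_j(z)<0$, and the polynomials $f_j/|f_j(z)|$ have modulus at most 2 on $B(z,r)$. Their coefficients are therefore uniformly bounded.

Positive multipliers do not change the step (1.2). We shall use them to prescribe the choices of the extreme rule.

**Lemma 2.2.** *Let the positions of a finite or countable list of functions $\varphi_j$ have distinct positive integer ranks. Given points $x_k$ and integers $m_k$, call the position $j\le m_k$ of highest rank with $\varphi_j(x_k)>0$ the leader at time $k$. Suppose no position is the leader infinitely often. Then there are $w_j>0$ such that the leader, whenever it exists, is the unique maximizer of $w_j\varphi_j(x_k)$ over $j\le m_k$.*

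**Proof:** Choose the multipliers in order of increasing rank. Take $w_j$ so large that position $j$ beats all positions of lower rank at the finitely many times when it leads. At those times, the positions of higher rank in the window have nonpositive values. ∎

## 3. UPPER BOUND FOR FINITE SYSTEMS

We prove the bound for almost linear inequalities, so that it will also apply to regular systems.

**Theorem 3.1.** *Consider a run of ratio $\kappa$ which uses at most $m$ inequalities and has $2-1/(3\kappa)\le\lambda_k\le2$. Put $\varepsilon=(9\kappa)^{-n}$. Suppose the run lies in a convex set $U$, and that for every index $j$ used there is a unit vector $a_j$ with*

$$\|h-a_j\|\le\varepsilon\qquad\text{for all }x\in U,\ h\in\partial f_j(x). \tag{3.1}$$

*Then its number of steps satisfies*

$$N\le m\,\bigl(1300\,m^2\kappa^2\ln2\kappa\bigr)^{n-1}.$$

For linear inequalities, (3.1) is no restriction. Dividing each inequality by the norm of its gradient leaves the run unchanged, and we may take $U=\mathbf R^n$.

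The proof uses four lemmas, all under the assumptions of the theorem. We discard the unused inequalities and note that $\varepsilon\le1/(81\kappa^2)$, $\lambda_k\ge5/3$ and $2/\lambda_k-1\le1/(4\kappa)$.

Condition (3.1) gives $\|b_k-a_{j_k}\|\le2\varepsilon$. Together with the subgradient inequalities, it also gives

$$|f_j(y)-f_j(x)-(a_j,y-x)|\le\varepsilon\|y-x\|,\qquad x,y\in U. \tag{3.2}$$

In particular, $f_j$ is 2-Lipschitz on $U$, and

$$f_{j_k}(x_{k+1})\le\sigma_k\bigl(\tfrac35(1+\varepsilon)-(1-2\varepsilon)+\varepsilon\bigr)<0.$$

So $f_{j_k}$ vanishes somewhere between $x_k$ and $x_{k+1}$. Consequently, if $j$ is used on an arc of length $L$, then

$$|f_j(x)|\le2L\qquad\text{at every vertex }x\text{ of that arc}. \tag{3.3}$$

Reflections preserve the distance to a point common to all the mirrors, a fact used in [11]. The first lemma is a quantitative form of this. It says that, seen from any of its vertices, a run occupies only $m$ ranges of scales.

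**Lemma 3.1.** *Fix a vertex $y=x_t$. For every $k\ne t$ there is $j$ such that*

$$\tfrac12|f_j(y)|\le L(k,t)\le8\kappa^2|f_j(y)|.$$

**Proof:** Let $D$ be the greatest distance from $y$ to a vertex of the arc between $k$ and $t$. By (2.2), $0<L(k,t)\le\kappa D$. Every step of this arc has length at most $2D$. Sum (2.1) over the steps between $y$ and a farthest vertex. This yields

$$D^2\le2\kappa D\max_i|\psi_i(y)|+\frac1{4\kappa}\cdot2D\cdot\kappa D.$$

Hence $|\psi_i(y)|\ge D/(4\kappa)$ for some step $i$ of the arc. Put $j=j_i$. By (3.1) and (3.2), $\|h_i\|\psi_i(y)$ differs from $f_j(y)$ by at most $2\varepsilon D$. Therefore

$$|f_j(y)|\ge\frac{(1-\varepsilon)D}{4\kappa}-2\varepsilon D\ge\frac D{8\kappa}\ge\frac{L(k,t)}{8\kappa^2}.$$

The other inequality is (3.3). ∎

Call an ordered tuple $I$ of indices *admissible* if each vector $a_j$, $j\in I$, has distance at least $1/(4\kappa)$ from the span of its predecessors. Such a tuple has at most $n$ entries. Let $V_I$ be the span of its vectors, and let $P_I$ be the orthogonal projection onto $V_I^\perp$. Define $\Delta_I(x)\in V_I$ by

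$$(a_j,\Delta_I(x))=f_j(x),\qquad j\in I.$$

For linear inequalities with gradients $a_j$, the number $\|\Delta_I(x)\|$ is the distance from $x$ to the intersection of the hyperplanes indexed by $I$.

Let $J=(I,j)$ be admissible, let $v\in V_J$, and let $v'$ be the projection of $v$ onto $V_I$. Then $v-v'$ is parallel to $P_Ia_j$, so $\|v-v'\|\le4\kappa|(a_j,v-v')|$. Hence

$$\|v\|\le5\kappa\|v'\|+4\kappa|(a_j,v)|. \tag{3.4}$$

By induction, $\|v\|\le(9\kappa)^{n-1}\max_{j\in I}|(a_j,v)|$ for every admissible $I$ and every $v\in V_I$. Apply this to

$$v=\Delta_I(y)-\Delta_I(x)-(y-x)+P_I(y-x),\qquad x,y\in U.$$

By (3.2) we get $\|v\|\le\|y-x\|/4$, and so

$$\|P_I(y-x)\|\ge\tfrac34\|y-x\|-\|\Delta_I(x)\|-\|\Delta_I(y)\|. \tag{3.5}$$

**Definition 3.1.** Let $I$ be admissible. An arc $[k,l]$ of length $L$ is *near* $I$ if $\|\Delta_I(x_k)\|\le18\kappa L$. It is *tangent* to $I$ if

$$\|\Delta_I(x_k)\|\le2L\qquad\text{and}\qquad\|P_I(x_l-x_k)\|\ge\frac L{2\kappa}.$$

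**Lemma 3.2.** *An arc tangent to $I$ is near some admissible tuple $(I,j)$.*

**Proof:** We have $P_I(x_l-x_k)=-\sum\sigma_iP_Ib_i$, so some step $i$ of the arc has $\|P_Ib_i\|\ge1/(2\kappa)$. For $j=j_i$ this gives $\|P_Ia_j\|\ge1/(2\kappa)-2\varepsilon\ge1/(4\kappa)$. Thus $J=(I,j)$ is admissible. The projection of $\Delta_J(x_k)$ onto $V_I$ is $\Delta_I(x_k)$. By (3.3) and (3.4), $\|\Delta_J(x_k)\|\le10\kappa L+8\kappa L$. ∎

**Lemma 3.3.** *Put $G=\lceil1200\,m\kappa^2\ln2\kappa\rceil$. Among any $G$ disjoint arcs near $I$, there are two whose initial indices $k<l$ define an arc $[k,l]$ tangent to $I$.*

**Proof:** Write $D_k=\|\Delta_I(x_k)\|$. Among the $G$ initial indices, let $t$ have the least $D_t$. Suppose another initial index $k$ satisfies $D_k\le L(k,t)/(8\kappa)$. Then (2.2) and (3.5) give

$$\|P_I(x_k-x_t)\|\ge\frac{3L(k,t)}{4\kappa}-\frac{L(k,t)}{4\kappa},$$

and the arc between $k$ and $t$ is tangent to $I$.

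Suppose there is no such $k$. By nearness, each given arc with initial index $k\ne t$ then has length at least $L(k,t)/(144\kappa^2)$. The arcs are disjoint. So for consecutive initial indices $k<k'$ on the same side of $t$,

$$|L(k',t)-L(k,t)|=L(k,k')\ge\frac{L(k,t)}{144\kappa^2}.$$

On each side of $t$, the numbers $\ln L(k,t)$ are therefore spaced at least $1/(145\kappa^2)$ apart. By Lemma 3.1, they lie in at most $m$ intervals of length $\ln(16\kappa^2)\le4\ln2\kappa$. It follows that

$$G\le1+2m(1+580\kappa^2\ln2\kappa),$$

contrary to the definition of $G$. ∎

**Lemma 3.4.** *Let steps $k<l$ use the same index $j$, and let $\sigma_k\le r$. Then $[k+1,l]$ is an arc tangent to the one-element tuple $(j)$.*

**Proof:** Since $f_j(x_{k+1})<0<f_j(x_l)$, we have $l>k+1$. Put $c=x_l-x_{k+1}$ and $L=L(k+1,l)$. The same signs and (3.2) give

$$\|\Delta_{(j)}(x_{k+1})\|=|f_j(x_{k+1})|\le2L,\qquad(a_j,c)\ge-\varepsilon L.$$

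Let $w$ be the unit vector pointing from $x_{k+1}$ to $z$. By (2.2),

$$(w,c)\ge\|z-x_{k+1}\|-\|z-x_l\|\ge L/\kappa.$$

Also $(b_k,z-x_{k+1})=\psi_k(z)-\psi_k(x_{k+1})\le-r+\sigma_k\le0$, so $(a_j,w)\le2\varepsilon$. Whatever the signs of the two factors, $(a_j,w)(a_j,c)\le2\varepsilon L$. Hence

$$\|P_{(j)}c\|\ge(w,c)-(a_j,w)(a_j,c)\ge L/\kappa-2\varepsilon L\ge L/(2\kappa).\qquad∎$$

**Proof of Theorem 3.1:** Let $T_s$ be the greatest number of disjoint arcs tangent to a single admissible tuple with $s$ entries. Put $T_s=0$ if there is no such tuple. Since $P_I=0$ for a tuple with $n$ entries, $T_n=0$.

Take disjoint arcs near an admissible tuple with $s+1$ entries, and divide them into consecutive groups of $G$. By Lemma 3.3, each full group yields a tangent arc, and these tangent arcs are disjoint. So there were at most $G(T_{s+1}+1)-1$ arcs.

A tuple has at most $m$ extensions by one index. Lemma 3.2 therefore gives

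$$T_s+1\le mG\,(T_{s+1}+1),\qquad\text{whence}\qquad T_1+1\le(mG)^{n-1}.$$

Apply Lemma 3.4 to consecutive uses of an index. It shows that each index is used in at most $T_1+1$ steps of length at most $r$. By Lemma 2.1, at most $\kappa^2/2$ steps are longer than $r$. Thus $N\le m(mG)^{n-1}+\kappa^2/2$, which implies the stated bound. ∎

**Corollary 3.1.** *Let (1.1) be regular, with $z$ as in Definition 2.2 and $B(z,r)\subset M$. For each $\kappa\ge1$ there is a constant $C$, independent of $m$, with the following property. Every run that starts in $B(z,\kappa r)$, has $\lambda_k\ge2-1/(3\kappa)$, and uses at most $m$ inequalities makes at most $Cm^{2n-1}$ steps.*

**Proof:** Put $R=\kappa r$ and $g_j=f_j/|f_j(z)|$. Choose $\rho>0$ so that $\|\nabla g_j(x)-\nabla g_j(y)\|\le\varepsilon/R$ for all $j$ and all $x,y\in B(z,R)$ with $\|x-y\|\le\rho$.

Group the vertices by the integer part of $(\sigma_0+\dots+\sigma_{k-1})/\rho$. There are at most $Q=1+\kappa^2r/(2\rho)$ groups, and fewer than $Q$ steps pass between groups. Each group is a run of ratio $\kappa$ whose convex hull $U$ has diameter at most $\rho$.

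Suppose $j$ is used at a vertex $y$ of the group. Then $g_j(y)>0$ and $g_j(z)=-1$, so $\|\nabla g_j(y)\|\ge1/R$ by convexity. Hence $g_j/\|\nabla g_j(y)\|$ satisfies (3.1) on $U$. Apply Theorem 3.1 to each group. ∎

## 4. LOWER BOUND FOR THE EXTREME RELAXATION

**Theorem 4.1.** *Let $0<\delta\le1$, $\kappa\ge12n^{3/2}$ and $m\ge42n^2\ln(\kappa/\delta)$. For every sequence $\lambda_k\in[\delta,2]$, there are $m$ linear inequalities in $\mathbf R^n$ and a starting point such that relaxing the most violated inequality produces a run of ratio $\kappa$ with at least*

$$\frac m{12n^2}\left(\frac{m^2\kappa^2}{3240\,n^7}\right)^{n-1}$$

*steps. The inequalities have only $n$ distinct normal directions.*

We use $n$ families of parallel half-spaces. A step in one family undoes the work of the preceding ones, in the spirit of the nested construction of Klee and Minty [9].

Fix $K\ge4$ and $q=3/4$. For $x=(\xi_1,\dots,\xi_n)$ put

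$$u_1(x)=\xi_1,\qquad u_s(x)=\xi_s+\omega_s,\qquad\omega_s=-\xi_{s-1}-K\xi_1\qquad(2\le s\le n).$$

For $s\ge2$ we have $K^2\le\|\nabla u_s\|^2\le2K^2$. *Family* $s$ consists of the inequalities

$$(s,i):\qquad-u_s(x)-q^i\le0,\qquad i=0,1,\dots$$

We call $q^i$ the *threshold*, and we order the pairs $(s,i)$ lexicographically. The starting point is $x_0=(0,\dots,0,-1)$.

Let $z$ have coordinates $1+3K(s-1)$, $1\le s\le n$. Then $u_1(z)=1$ and $u_s(z)=2K$ for $s\ge2$. Hence

$$\text{all }(s,i)\text{ hold on }B(z,1),\qquad\|x_0-z\|\le3Kn^{3/2}. \tag{4.1}$$

For a positive integer $p$, put $\tau=q^p$ and $\rho_s=\tau^{3(n-s+1)}$. Call $p$ *large* if $\tau\le\delta/(12K^2)$. Let $S(p)$ consist of all $(s,i)$ with $q^i\ge\rho_s$. It has at most $3n^2p$ members. Let $S_s(p)$ be its part in families $1,\dots,s$, with $S_0(p)=\varnothing$.

Call a finite set of these inequalities *proper* if:

- together with $(s,i)$ it contains all $(s,i')$ with $i'<i$;
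- whenever it meets family $s$, it contains $S_{s-1}(p)$ for some large $p$.

Given proper sets $A_k$, the *lexicographic process* starts at $x_0$. At time $k$ it relaxes the first violated member of $A_k$ with parameter $\lambda_k\in[\delta,2]$, and it idles if there is none.

**Lemma 4.1.** *(a) Let $p$ be large. If a point with nonpositive coordinates satisfies $S_s(p)$, then $|\xi_s|\le2\rho_s$. If $s<n$, then also $\omega_{s+1}\le\tau^2\rho_{s+1}$.*

*(b) The lexicographic process stays in $[-1,0]^n$, and only steps in family $s$ decrease $|\xi_s|$. A step in family 1 at most halves $|\xi_1|$.*

*(c) A step that uses $(s,i)$ with $s\ge2$ and residual $v=|\xi_s|-q^i-\omega_s$ decreases $|\xi_s|$ by some*

$$\theta\in\bigl[\delta v/(2K^2),\ 2v/K^2\bigr].$$

*After this step, $|\xi_s|\ge q^i$ and $|\xi_{s-1}|\ge\theta$.*

**Proof:** (a) We have $|\xi_1|\le\rho_1$. If $|\xi_s|\le2\rho_s$, then $\omega_{s+1}\le(K+2)\rho_s\le\tau^2\rho_{s+1}$. If the point also satisfies $S_{s+1}(p)$, then $|\xi_{s+1}|\le\rho_{s+1}+\omega_{s+1}\le2\rho_{s+1}$. This proves (a) by induction.

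(b), (c) Suppose the current point lies in $[-1,0]^n$. If $(1,i)$ is used, then $i\ge1$ and $q^i<|\xi_1|\le q^{i-1}$. The residual is at most $|\xi_1|/4$. The step changes only $\xi_1$, and increases it by at most $|\xi_1|/2$.

If $(s,i)$ with $s\ge2$ is used, the step is $\theta\nabla u_s$ with $\theta=\lambda_kv/\|\nabla u_s\|^2$. This gives the bounds on $\theta$. The coordinate $\xi_s$ increases by $\theta\le v$, so it remains at most $-q^i$. The only other coordinates that change are $\xi_1$ and $\xi_{s-1}$. They decrease by at least $\theta$ and by at most $(K+1)\theta\le5/8$. Before the step their moduli were at most $\omega_s\le1/4$, by properness and (a). So the new point lies in $[-1,0]^n$. ∎

**Lemma 4.2.** *Let $p$ be large and $k\le l$. Suppose that $S_{s-1}(p)\subset A_t$ for $k\le t<l$, that $|\xi_s|\ge\rho_s/\tau^2$ at $x_k$, and that $x_l$ satisfies $S_s(p)$. Then*

$$l-k\ge\frac p2\left(\frac{p^2K^2}{10}\right)^{s-1}.$$

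**Proof:** We use induction on $s$. For $s=1$, the modulus $|\xi_1|$ falls from at least $\rho_1/\tau^2$ to at most $\rho_1$. By Lemma 4.1(b), this takes at least $2p\log_2(4/3)\ge p/2$ steps.

Let $s\ge2$. Fix one of the $p$ thresholds $\beta=q^i\rho_s/\tau^2$, $1\le i\le p$. Note that $\beta\ge\rho_s/\tau$. We follow the quantity $g=|\xi_s|-\beta$. It is at least $\beta/3$ at time $k$, and negative at time $l$ by Lemma 4.1(a).

Consider a step in family $s$, between these times, made with $g>\tau\beta/3$. The current point satisfies $S_{s-1}(p)$, and $g>\rho_s/3$. Hence $\omega_s\le\tau^2\rho_s\le g/2$, and the inequality with threshold $\beta$ is violated. By properness, the step uses the first violated inequality of the whole family $s$. Its threshold is at least $\beta$, so its residual is at most $g$. The new value of $g$ is therefore at least $(1-2/K^2)g$.

Call such a step *good* if also $g\le\beta/3$. In that case the inequality with threshold $4\beta/3$ holds, so the threshold used is $\beta$ and the residual is at least $g/2$. By Lemma 4.1(c), after a good step

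$$|\xi_{s-1}|\ge\frac{\delta\rho_s}{12K^2}\ge\tau\rho_s=\rho_{s-1}/\tau^2. \tag{4.2}$$

To count good steps, take the first time after $k$ at which $g\le\tau\beta/3$, and the last earlier time at which $g\ge\beta/3$. Between these times, all steps that decrease $g$ are good, except possibly the first. Their number is at least

$$\frac{p\ln(4/3)}{-\ln(1-2/K^2)}\ge\frac7{16}\,pK^2\ln\frac43\ge\frac{pK^2}8.$$

Since $pK^2\ge40$, at least $pK^2/10$ of them are good. A good step has $\beta<|\xi_s|\le4\beta/3$, so different thresholds give different good steps. Altogether there are at least $p^2K^2/10$.

After each good step, (4.2) holds. At the start of the next good step, or at time $l$ if there is none, the point satisfies $S_{s-1}(p)$. Apply the induction hypothesis to each of these disjoint time intervals. ∎

**Proof of Theorem 4.1:** Take $K=\kappa/(3n^{3/2})$ and $p=\lfloor m/(3n^2)\rfloor$. Then $p\ge m/(6n^2)\ge7\ln(\kappa/\delta)$. Hence $q^p\le(\delta/\kappa)^2\le\delta/(12K^2)$, so $p$ is large.

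Run the lexicographic process with $A_k=S(p)$. It has ratio $\kappa$ by (4.1). By Lemma 4.2 with $s=n$, it does not satisfy $S(p)$ before time $(p/2)(p^2K^2/10)^{n-1}$, which is at least the stated number.

Apply Lemma 2.2 to these finitely many times, giving earlier inequalities higher ranks. For the rescaled system, the extreme rule makes the same steps. Finally, add copies of the never violated inequality $\xi_1\ge-2$ to obtain exactly $m$ inequalities. ∎

## 5. CONVERGENCE CRITERION FOR COUNTABLE SYSTEMS

**Theorem 5.1.** *Let (1.1) be regular, with $z$ as in Definition 2.2. Let $B(z,r)\subset M$ and $\|x_0-z\|\le\kappa r$, where $\kappa\ge1$. Suppose that $\lambda_k\ge2-1/(3\kappa)$ for all large $k$ and that $k/m_k^{2n-1}$ is unbounded. Then every window process starting at $x_0$ converges to a point of $M$.*

**Proof:** By Lemma 2.1, the trajectory has finite length, so it converges. Suppose there are only finitely many idle steps. Then for some $k_0$, Corollary 3.1 applies to every run $x_{k_0},\dots,x_k$. It gives $k-k_0\le Cm_k^{2n-1}$, a contradiction.

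Thus for infinitely many $k$, the point $x_k$ satisfies the first $m_k$ inequalities. By continuity, the limit satisfies all of them. ∎

**Theorem 5.2.** *Let windows $m_k$ and parameters $\lambda_k\in(0,2]$ with $\inf\lambda_k>0$ be given. Suppose that either*

1. *$k/m_k^{2n-1}$ is bounded, or*
2. *$\limsup\lambda_k<2$.*

*Then there are a countable linear system in $\mathbf R^n$ with solid $M$ and a starting point from which the extreme process stays at distance at least 1 from $M$.*

**Proof:** Start at $x_0=(0,\dots,0,-1)$. In both cases we list the inequalities in finite blocks and insert the *marker* $1-\xi_n\le0$ immediately after the first block. The marker ranks below all blocks. A later block outranks an earlier one. Within a block, an earlier position outranks a later one.

Each block will contain a copy of the preceding block. So a position in a block cannot lead once the next block is wholly in the window. We show that the process which always relaxes the leader never uses the marker and keeps $\xi_n\le0$. Lemma 2.2 then supplies multipliers for which this process is the extreme one. Since $\xi_n\ge1$ on $M$, the theorem will follow.

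*Case 1.* Let $k\le Am_k^{2n-1}$ and $\lambda_k\ge\delta$ for all $k$, where $0<\delta\le1$. In the construction of Section 4, choose $K\ge4$ so that

$$(K^2/10)^{n-1}>2A(14n^2)^{2n-1}. \tag{5.1}$$

Take a large $p_1$ and put $p_\nu=3^{\nu-1}p_1$. Block $\nu$ is $S(p_\nu)$ in lexicographic order. The ball in (4.1) also satisfies the marker, so $M$ is solid.

Let $A_k$ be the set of pairs $(s,i)$ that occur in the first $m_k$ positions. It is an initial segment of $S(p_1)$, or the union of some $S(p_\nu)$ with an initial segment of $S(p_{\nu+1})$. Hence it is proper. Moreover, whenever a member of $A_k$ is violated, the leader is a copy of the first such member.

Consider the lexicographic process for these sets. It keeps $\xi_n\le0$ by Lemma 4.1. The marker is outside the window until the first block is complete. So it suffices to show that the process never idles once the first block is complete.

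Suppose it idles at a time $l$ when the window contains exactly $\nu\ge1$ complete blocks. Put $p=p_\nu$. Then $x_l$ satisfies $S(p)$. Let $k\le l$ be the first time at which $S_{n-1}(p)\subset A_k$.

Before time $k$, the window contained inequalities of family $n$ only from blocks preceding block $\nu$. Their thresholds are at least $q^{3p/3}=\tau$. By Lemma 4.1, $|\xi_n|\ge\tau=\rho_n/\tau^2$ at $x_k$. Lemma 4.2 now gives

$$l\ge\tfrac12(K^2/10)^{n-1}p^{2n-1}.$$

On the other hand,

$$m_l\le1+3n^2(p_1+\dots+p_{\nu+1})\le14n^2p,$$

so $l\le A(14n^2p)^{2n-1}$. These two bounds on $l$ contradict (5.1).

*Case 2.* Here the familiar zigzag in a narrow wedge is enough. Choose $\delta\in(0,1]$ and $k_0$ so that $\lambda_k\in[\delta,2-\delta]$ for $k\ge k_0$. Put $\eta=\delta/12$, and let every block be the pair

$$\xi_1-\eta\xi_n\le0,\qquad-\xi_1-\eta\xi_n\le0.$$

Before the first block, place $m_{k_0}$ copies of $\xi_n\ge-2$, with the lowest ranks. They make the process idle through time $k_0$. They are never violated, since $\xi_n$ only increases. The set $M$ is solid.

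We claim that relaxing either inequality of the pair preserves the conditions $y:=-\xi_n>0$ and $|\xi_1|\le y$. By symmetry, consider the first one. With $\mu=\lambda_k/(1+\eta^2)\in[\delta/2,2-\delta]$, the new values satisfy

$$|\xi_1'|=|(1-\mu)\xi_1-\mu\eta y|\le(1-\delta/2+2\eta)y=(1-4\eta)y,$$

$$y'=y-\mu\eta(\xi_1+\eta y)\ge(1-4\eta)y.$$

This proves the claim. The two residuals add up to $2\eta y>0$, so every complete block always has a violated member. Hence the marker never leads. ∎

**Theorem 5.3.** *Let $n\ge2$, let $m_k$ be nondecreasing and unbounded, and let $\lambda_k\in(0,2]$ have a positive limit. The following are equivalent.*

*(a) For every countable linear system in $\mathbf R^n$ with solid $M$, every extreme process converges to a solution, from any starting point.*

*(b) For every regular system in $\mathbf R^n$, every window process converges to a solution, from any starting point.*

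*(c) $\lambda_k\to2$ and $k/m_k^{2n-1}$ is unbounded.*

**Proof:** Theorem 5.1 gives (c)⇒(b). The example in Section 2 gives (b)⇒(a). Theorem 5.2 gives (a)⇒(c). ∎

**Remark.** Statement (b) covers convex polynomial systems of bounded degree with solid $M$. Neither restriction can be removed, even when $\lambda_k\to2$ and the windows grow arbitrarily slowly.

For solidity, repeat Case 2 with the blocks $\{\xi_n\le0,\ -\xi_n\le0\}$ and the marker $\xi_1\ge1$. Choose $k_0$ so that $\lambda_k>1$ for $k\ge k_0$. Each relaxation multiplies $\xi_n$ by $1-\lambda_k\in[-1,0)$. So the marker never leads, and $\xi_1$ remains zero.

For the degree, take $f_j(x)=\xi_1^{2d_j}-1$ and start at $\xi_1=3$. Let the integers $d_j$ increase strictly, and so fast that $\sum_k3/d_{m_k}\le1$. While $2\le\xi_1\le3$, the extreme process uses $j_k=m_k$ and decreases $\xi_1$ by at most $3/d_{m_k}$. Hence $\xi_1\ge2$ for all time, whereas $M=\{|\xi_1|\le1\}$.
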